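# BagSketch: Optimal Sketches for the Whole Algebra of Streaming Multisets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches of sets can be united, intersected and subtracted, and the results are again sketches. We give such a sketch for streaming multisets. BagSketch supports insertions and deletions, and it is closed, to any depth, under sum, union, intersection, difference and capping of multiplicities. Operations act counter by counter, as in SimiSketch, but a signed combination of the counters removes the bias of hash collisions exactly. The error does not depend on the skew of the data. Estimating every result to relative error $\varepsilon$, provided it is at least a $\rho$ fraction of its natural envelope, takes $\Theta(\varepsilon^{-2}\rho^{-1}\log(2/\rho)\log^2 n)$ bits on a universe of $n$ items. We prove both the upper and the lower bound. For Jaccard similarity alone, we show that the optimal space is $\Theta(\varepsilon^{-2}\rho^{-1}\log(2/\rho)\log n)$ bits.

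## 1 INTRODUCTION

### 1.1 Background and Motivation

MinHash [2] estimates the Jaccard similarity of two sets. Theta sketches [3] go further: from sketches of two sets, one computes a sketch of their union, intersection or difference, and can continue to any depth. With $k$ samples, the final estimate is unbiased and has variance $O(FW/k)$. Here $F$ is the size of the result and $W$ is the size of the union of the inputs.

Network flows, word counts and database tables are multisets. For multisets, the *sum* (add multiplicities) and the *union* (take the larger one) are different operations, and standard sketches support only one of them. Linear sketches can be added, so they can follow a stream, but they have no rule for union. Weighted MinHash sketches [5] can be united, but they need each item's final multiplicity. In a stream, this means keeping a table of all items.

Dong et al. [1] proposed SimiSketch to avoid that table. Their starting point is to apply multiset operations directly to Count-Min counters, taking minima for the intersection and maxima for the union. This is fast, and it is accurate when a few items carry most of the mass. It can fail otherwise. For two disjoint sets of equal size, much larger than the array, all counters are nearly equal. The counter-wise similarity then tends to 1, while the true similarity is 0.

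We ask whether one small sketch can support all multiset operations with the accuracy available for sets, and how much memory it needs.

### 1.2 Our Proposed Solution

We allow expressions $E$ built from sum, union, intersection, difference and capping. The *envelope* $\bar E$ is obtained by replacing intersections with unions, and differences with sums. Put $F=|E|$ and $W=|\bar E|$.

**Theorem 1.1.** *For all $k,r\ge2$ there is a sketch with an expected $O(kr\log n)$ counters that is closed under all five operations. An insertion or deletion touches $O(r)$ counters. For every expression, the sketch gives an unbiased estimate of $F$ with variance*
$$O\big((F+2^{-r}W)\,W/k\big).$$

The constants do not depend on the depth of the expression or on the number of inputs. If only sums, unions and caps occur, then $F=W$, so the relative variance is $O(1/k)$ with constant update time. For sets, apply a cap at 1 after each operation. Then $W$ is the size of the union of the inputs, and we recover the theta sketch bound up to the term $2^{-r}W^2/k$.

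An *$(\varepsilon,\rho)$-estimate* of $F$ has error at most $\varepsilon\max(F,\rho W)$ with probability at least $2/3$. For the Jaccard similarity $J$, the allowed error is $\varepsilon\max(J,\rho)$.

**Theorem 1.2.** *There is a constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\rho\le1$ and $\varepsilon\rho\ge n^{-1/4}$, in streams with insertions and deletions.*

*(a) The optimal size of a sketch that is closed under the five operations and gives $(\varepsilon,\rho)$-estimates is $\Theta(\varepsilon^{-2}\rho^{-1}\log(2/\rho)\log^2n)$ bits.*

*(b) The optimal size of a sketch that gives $(\varepsilon,\rho)$-estimates of the Jaccard similarity of two multisets is $\Theta(\varepsilon^{-2}\rho^{-1}\log(2/\rho)\log n)$ bits.*

The main idea is to cancel collisions. We split each bucket into four cells and take a signed sum over certain unions of cells. This sum vanishes unless three cells are occupied, so it is small even when two very frequent items collide. Its expectations at successive sampling rates telescope to the exact answer.

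Section 2 gives definitions and earlier work. Sections 3.1 and 3.2 develop a simple and a formal version of the sketch, and Section 3.3 optimizes it for Jaccard similarity. Section 4 proves the lower bounds.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Problem Statement

Items come from a universe of size $n$. A multiset $A$ has multiplicities $m_A(x)\ge0$ and size $|A|=\sum_xm_A(x)$. For a set $S$ of items, write $m_A(S)=\sum_{x\in S}m_A(x)$. The operations act on each item's multiplicities $a,b$ as follows.

| Operation | Multiplicity | Replaced in the envelope by |
|---|---|---|
| Sum $A\oplus B$ | $a+b$ | sum |
| Union $A\cup B$ | $\max(a,b)$ | union |
| Intersection $A\cap B$ | $\min(a,b)$ | union |
| Difference $A\setminus B$ | $\max(a-b,0)$ | sum |
| Cap $\mathrm{cap}_T(A)$ | $\min(a,T)$ | the same cap |

The cap with $T=1$ is duplicate elimination. The Jaccard similarity is $J=|A\cap B|/|A\cup B|$.

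Each input multiset is given by a stream of insertions and deletions. An *expression* is any circuit of operations on the inputs, and it may reuse intermediate results. A sketch is *closed* if the sketch of each result is computed from the sketches of its operands alone. The expression is not known while the streams are read.

As in [3, 13, 14], all sketches share fully random hash functions. These are independent of the data and expression, and are not charged as space. The lower bounds allow the same free randomness. When counting bits, we assume that all envelopes have size $n^{O(1)}$. We write $\lesssim$ for inequality up to an absolute constant.

### 2.2 Existing Solutions

*2.2.1 Sampling.* Ganguly, Garofalakis and Rastogi [4] and Dasgupta et al. [3] estimate set expressions, ignoring multiplicities. Weighted MinHash [5] and the recent fpsketch [6] handle multiplicities that have already been aggregated. Dominance norms [8] and the SumMax sketch [9] combine maxima and sums in a fixed pattern. We know of no earlier sketch with a worst-case guarantee that is closed under both sum and union.

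*2.2.2 Linear sketches.* Since $2|A\cap B|=|A|+|B|-\|m_A-m_B\|_1$, an $\ell_1$ sketch [10, 11] gives an $(\varepsilon,\rho)$-estimate of $J$ in $O(\varepsilon^{-2}\rho^{-2}\log n)$ bits. Precision sampling [12] is the closest general technique. At this accuracy its cost is proportional to $\varepsilon^{-3}\rho^{-1}$, times logarithmic factors.

Wang [13] and Pettie and Wang [14] extract information from colliding items by Fourier analysis. They treat functions with a Lévy–Khintchine representation, and certain differences of such functions. Our cancellation needs only a Lipschitz condition.

*2.2.3 Lower bounds.* Pagh, Stöckel and Woodruff [17] prove lower bounds for summaries of set intersections. Our proof also uses the familiar device of deleting one scale after another, as in [11].

### 2.3 Sketching Algorithms

A Count-Min counter [7] stores $m_A(S)$ for a random set $S$. We take counter-wise operations from [1], geometric subsampling from work such as [15], and splitting a bucket by bits from group testing [18]. Our telescoping sum is an instance of multilevel Monte Carlo [16] with Richardson extrapolation.

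We use three published facts.

- **Efron–Stein [19, Section 3.1].** If $Z$ is a function of independent variables indexed by $x$, and $Z_x$ does not depend on variable $x$, then $\operatorname{Var}Z\le\sum_x\mathbb E(Z-Z_x)^2$.
- **Witsenhausen [20].** Let the pairs $(V_x,V'_x)$ be independent. Suppose that, for each $x$, any function of $V_x$ and any function of $V'_x$ have absolute correlation at most $\kappa$. Then so do any functions of $(V_x)_x$ and of $(V'_x)_x$.
- **Gaussian embedding [21].** Let $\Pi$ have $r\ge48$ rows of independent $N(0,1/r)$ entries, and fix a subspace of dimension at most 3. With probability at least $1-2e^{-r/32}$, all $v$ in the subspace satisfy $\frac12\|v\|\le\|\Pi v\|\le2\|v\|$. We then say that $\Pi$ *preserves* it.

## 3 THE BAGSKETCH

### 3.1 Simple version: Signed Buckets

Fix an expression $E$ on inputs $A_1,\dots,A_d$. For a set $S$ of items, let $f(S)$ be the result of running $E$ on the numbers $m_{A_1}(S),\dots,m_{A_d}(S)$. This is the value that counter-wise operations leave in the counter of $S$. Define $\bar f(S)$ in the same way from $\bar E$, and put
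$$f_x=f(\{x\}),\qquad w_x=\bar f(\{x\}),\qquad w(S)=\sum_{x\in S}w_x .$$
Then $F=\sum_xf_x$ and $W=\sum_xw_x$.

**Lemma 3.1.** *(a) We have $0\le f\le\bar f$ and $\bar f(\emptyset)=0$, and $\bar f$ is monotone.*

*(b) For disjoint $S,S'$, we have $|f(S\cup S')-f(S)|\le\bar f(S')$. The same holds with $\bar f$ in place of $f$.*

*(c) For every $S$ there are numbers $a_x\ge0$ such that $\sum_{x\in S'}a_x\le\bar f(S')$ for all $S'\subseteq S$, with equality for $S'=S$.*

*Proof.* Use induction over the circuit. Part (a) is immediate.

For (b), a sum or difference changes by at most the sum of the changes in its operands. A maximum or minimum changes by at most the larger of them. A cap changes by at most the smaller of $T$ and the change in its operand. The claim for $\bar f$ follows because $\bar E$ is its own envelope.

For (c), use the multiplicities at an input and add the two families at a sum. At a union, use the family of the operand that is larger on $S$. At a cap, scale the family down to total $T$ if its total exceeds $T$. ∎

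Call a set function $g$ *$w$-Lipschitz* if $g(\emptyset)=0$ and $|g(S\cup\{x\})-g(S)|\le w_x$ for all $S,x$. By Lemma 3.1, $f$ is $w$-Lipschitz.

**Data structure.** Each item $x$ receives three independent hash values: a uniform position $h(x)\in[k]$, a uniform cell number $c(x)\in[4]$, and a level $\ell(x)\ge1$ with $\Pr[\ell(x)=j]=2^{-j}$. The *buckets* are
$$K_{0,b}=\{x:h(x)=b\},\qquad K_{j,b}=\{x:h(x)=b,\ \ell(x)=j\}\quad(j\ge1).$$
A bucket at level $j\ge0$ contains each item independently with probability $p_j=2^{-j}/k$.

The cell numbers split a bucket $K$ into cells $C_1,\dots,C_4$. We keep a counter for each of eleven *stored sets*: the four cells, their six pairwise unions, and $K$. An update touches ten counters.

Levels are allocated when first used, and the expected number used is $O(\log n)$. For a fixed size, drop the levels beyond $3\log_2n$. With probability $1-O(n^{-2})$, this changes nothing.

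**Estimator.** For a set function $g$, define
$$D_0(K)=2\sum_ag(C_a)-g(C_1\cup C_2)-g(C_3\cup C_4),$$
$$D(K)=g(K)-\sum_{a<a'}g(C_a\cup C_{a'})+2\sum_ag(C_a),$$
$$\operatorname{Est}(g)=\sum_bD_0(K_{0,b})+\sum_{j\ge1}2^j\sum_bD(K_{j,b}).$$

For the analysis, put $X(K)=D_0(K)-\sum_{x\in K}g(\{x\})$, and for each item $x$ put
$$u_x=w(K\setminus\{x\}),\qquad R_x^2=\sum_{a<a'}w(C_a\setminus\{x\})\,w(C_{a'}\setminus\{x\}).$$
These two quantities are independent of the hash values of $x$. Different cells contain different items, so at level $j$,
$$\mathbb Eu_x\le p_jW,\qquad \mathbb ER_x^2\le6(p_j/4)^2W^2\le(p_jW)^2.\tag{1}$$

**Lemma 3.2.** *Let $g$ be $w$-Lipschitz. For every item $x$, we have $|X(K)|\le4u_x$ and $|D(K)|\le12R_x$. Removing $x$ from $K$ changes $D(K)$ by at most $6w_x$.*

*Proof.* Removing an item $y$ changes $X$ by at most $(2+1+1)w_y$, and changes $D$ by at most $(1+3+2)w_y$. Since $X=0$ on a bucket with at most one item, the first bound follows.

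If $C_3=C_4=\emptyset$, then
$$D=g(K)-\big[g(K)+2g(C_1)+2g(C_2)\big]+2g(C_1)+2g(C_2)=0.$$
By symmetry, $D=0$ whenever two cells are empty. Take three cells that do not contain $x$, with weights $s_1\ge s_2\ge s_3$. Emptying the two lighter ones gives $|D|\le6(s_2+s_3)\le12\sqrt{s_1s_2}\le12R_x$. ∎

**Lemma 3.3.** *If $g(\emptyset)=0$, then $\mathbb E\operatorname{Est}(g)=\sum_xg(\{x\})$.*

*Proof.* A nonzero $D(K_{j,b})$ requires three items in the bucket, which has probability at most $(np_j)^3$. Hence the series defining $\operatorname{Est}(g)$ converges in $L^2$.

Let $\gamma(t)$ be the expectation of $g$ on a set containing each item independently with probability $t$. This is a polynomial with $\gamma(0)=0$ and $\gamma'(0)=\sum_xg(\{x\})$. Put
$$H(t)=\frac{4\gamma(t)-\gamma(2t)}{2t},$$
so that $H(t)\to\gamma'(0)$ as $t\to0$.

Level 0 has expectation $k[8\gamma(p_0/4)-2\gamma(p_0/2)]=H(p_0/4)$. Level $j\ge1$ has expectation
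$$\frac{\gamma(p_j)-6\gamma(p_j/2)+8\gamma(p_j/4)}{p_j}=H(p_j/4)-H(p_{j-1}/4).$$
The sum telescopes to $\gamma'(0)$. ∎

The next lemma handles the dependence between buckets.

**Lemma 3.4.** *Suppose each item independently chooses one bucket $K$, with probability $p_K\le1/2$, and a random mark. Let $Z_K$ depend only on the items in $K$ and their marks. Then $\operatorname{Var}\sum_KZ_K\le3\sum_K\operatorname{Var}Z_K$.*

*Proof.* Fix $K\ne K'$. Let $V_x$ be the mark of $x$ if $x\in K$, and $\bot$ otherwise. Define $V'_x$ likewise for $K'$.

Consider functions $\varphi(V_x)$ and $\psi(V'_x)$, shifted to vanish at $\bot$. Their product is zero, so their covariance is $-\mathbb E\varphi\,\mathbb E\psi$. Cauchy–Schwarz gives $(\mathbb E\varphi)^2\le p_K\mathbb E\varphi^2$, and therefore $(\mathbb E\varphi)^2\le2p_K\operatorname{Var}\varphi$. The same holds for $\psi$. So their absolute correlation is at most $2\sqrt{p_Kp_{K'}}$.

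By Witsenhausen's theorem, this bound also holds for $Z_K$ and $Z_{K'}$. Writing $\sigma_K^2=\operatorname{Var}Z_K$,
$$\operatorname{Var}\sum_KZ_K\le\sum_K\sigma_K^2+2\Big(\sum_K\sqrt{p_K}\,\sigma_K\Big)^2\le3\sum_K\sigma_K^2.\qquad∎$$

Apply this lemma once to level 0 and once to all other levels together. We obtain
$$\operatorname{Var}\operatorname{Est}(g)\le6\sum_b\operatorname{Var}X(K_{0,b})+6\sum_{j\ge1}4^j\sum_b\operatorname{Var}D(K_{j,b}).\tag{2}$$
We will also use the following bound, valid for all $a\ge0$:
$$\sum_{j\ge1}k4^jp_j\min(a,p_jW)^2=\frac1k\sum_{j\ge1}\frac{\min(a,p_jW)^2}{p_j}\le\frac{4aW}{k}.\tag{3}$$
Indeed, the terms with $p_jW\le a$ and those with $p_jW>a$ form two geometric series, each with sum at most $2aW$.

**Theorem 3.5.** *For every $w$-Lipschitz $g$, $\operatorname{Est}(g)$ is an unbiased estimate of $\sum_xg(\{x\})$ with variance $O(W^2/k)$, where $W=\sum_xw_x$.*

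*Proof.* Let $z$ be an item of largest weight in a nonempty bucket $K$ of level 0. Then $u_z\le u_x$ for all $x\in K$, so
$$X(K)^2\le16u_z^2\le16\sum_{x\in K}w_xu_x.$$
By (1), its expectation is at most $16W^2/k^2$.

At level $j\ge1$, Lemma 3.2 gives
$$|D(K)-D(K\setminus\{x\})|\le\mathbb 1[x\in K]\min(6w_x,24R_x).$$
Efron–Stein and (1) then give $\operatorname{Var}D(K)\lesssim p_j\sum_x\min(w_x,p_jW)^2$. Substitute both bounds in (2) and apply (3). ∎

The theorem applies beyond multisets. Let items carry values $v_x$ in an abelian group, and let $\phi$ be even and subadditive with $\phi(0)=0$. Taking $g(S)=\phi(\sum_{x\in S}v_x)$ estimates $\sum_x\phi(v_x)$ with relative variance $O(1/k)$. This covers sums of arbitrary norms, and in particular $\|m_A-m_B\|_1$.

### 3.2 Formal version

When $F\ll W$, collisions can still create large counter values that belong to no item of $E$. We now filter these out.

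Give each item $r$ further independent fair bits. Bit $i$ splits each stored set $S$ into halves $S^{i,0}$ and $S^{i,1}$. For each $S$, the sketch holds $f(S)$ and the $2r$ numbers $\bar f(S^{i,0}),\bar f(S^{i,1})$.

For an input multiset, all of these are ordinary counts. To perform an operation, apply it to the $f$ counters, and apply its envelope operation to the $\bar f$ counters. The sketch is therefore closed. Our estimate is $\hat F=\operatorname{Est}(g)$, where
$$g(S)=\max\Big\{0,\ f(S)-8\max_{i\le r}\min\big(\bar f(S^{i,0}),\bar f(S^{i,1})\big)\Big\}.$$
For every choice of the bits, $g$ is $9w$-Lipschitz by Lemma 3.1, and $g(\{x\})=f_x$.

**Rationale:** If one item dominates $S$, every split has a light half, and little is subtracted. Otherwise some split is likely to have two heavy halves, and the subtraction removes what the other items contributed.

**Lemma 3.6.** *Let $z$ be an item of largest weight $w_z$ in a fixed nonempty set $S$. For every $\lambda\ge0$, with expectation over the bits,*
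$$\mathbb E\min(g(S),\lambda)^2\le2\min(f_z,\lambda)^2+128\cdot2^{-r}\min(w_z,\lambda)^2.$$

*Proof.* Put $\beta=\bar f(S\setminus\{z\})$, so that $f(S)\le f_z+\beta$. We may assume $\beta>0$. Take numbers $a_x$ for $S\setminus\{z\}$ from Lemma 3.1(c). They sum to $\beta$ and satisfy $a_x\le w_x\le w_z$. Say that a split *fails* if one half has $\bar f<\beta/8$.

Suppose $\beta\le8w_z$. The half containing $z$ has $\bar f\ge w_z\ge\beta/8$. By symmetry, the other half has $a$-mass at least $\beta/2$ with probability at least $1/2$.

Suppose $\beta>8w_z$. The $a$-mass of a half has mean $\beta/2$ and variance at most $w_z\beta/4$. By Chebyshev's inequality, it deviates from its mean by more than $\beta/4$ with probability at most $4w_z/\beta$.

In both cases a split fails with probability at most $\min(1/2,4w_z/\beta)$. So all $r$ splits fail with probability at most $2^{2-r}\min(1,4w_z/\beta)^2$.

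If some split does not fail, then $g(S)\le f_z$. Hence
$$\min(g(S),\lambda)\le\min(f_z,\lambda)+\min(\beta,\lambda)\,\mathbb 1[\text{all splits fail}].$$
Square this and use $\min(\beta,\lambda)\min(1,4w_z/\beta)\le4\min(w_z,\lambda)$. ∎

*Proof of Theorem 1.1.* Size, update cost and closure follow from the construction. Unbiasedness follows from Lemma 3.3 after conditioning on the bits. Inequality (2) still holds, with the bits included in the marks.

Consider a nonempty bucket $K$ at level $j\ge1$. Put $\lambda=\min_{x\in K}R_x$, which does not depend on the bits. Lemma 3.2 gives $|D(K)|\le108\lambda$. Also $|D(K)|\le15\max_Sg(S)$, where $S$ ranges over the eleven stored sets. Thus $D(K)^2\lesssim\sum_S\min(g(S),\lambda)^2$, and Lemma 3.6 gives
$$\mathbb E_{\rm bits}D(K)^2\lesssim\sum_{x\in K}\big[\min(f_x,R_x)^2+2^{-r}\min(w_x,R_x)^2\big].$$
By (1),
$$\mathbb ED(K)^2\lesssim p_j\sum_x\big[\min(f_x,p_jW)^2+2^{-r}\min(w_x,p_jW)^2\big].$$
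By (3), these levels contribute $O((F+2^{-r}W)W/k)$ to (2).

At level 0, put $\lambda=\min_{x\in K}u_x$. Then $|X(K)|\le36\lambda$ and $|X(K)|\le10\max_Sg(S)+\sum_{x\in K}f_x$. Lemma 3.6 and the inequality $\min(a,\lambda)^2\le a\lambda$ give
$$\mathbb E_{\rm bits}X(K)^2\lesssim\sum_{x\in K}(f_x+2^{-r}w_x)u_x.$$
By (1), the expectation is $O((F+2^{-r}W)W/k^2)$. Summing over the $k$ buckets finishes the proof. ∎

Take $r=\lceil\log_2(4/\rho)\rceil$ and $k=O(\varepsilon^{-2}\rho^{-1})$, and use the fixed-size variant. Chebyshev's inequality gives an $(\varepsilon,\rho)$-estimate. Every counter is at most $W$, so it takes $O(\log n)$ bits. This proves the upper bound in Theorem 1.2(a).

**Jaccard similarity.** Let $E=A\cap B$, and maintain $\Sigma=|A|+|B|$ exactly. Here $W\le\Sigma\le2W$. Clip $\hat F$ to $[0,\Sigma/2]$ and output $\hat J=\hat F/(\Sigma-\hat F)$. Then
$$|\hat J-J|\le4|\hat F-F|/W.\tag{4}$$
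The mean squared error is therefore $O((J+2^{-r})/k)$. For $2^{-r}\le J\le1/2$, this is the order achieved by $k$ MinHash values on sets.

### 3.3 Optimization for Jaccard similarity

If only $|A\cap B|$ is wanted, Cauchy projections [10] can replace all the levels. Their self-similarity lets a single copy of the signed sum $D$ do the whole telescoping. This saves a factor of $\log n$ in space, although an update now touches every counter.

**Data structure.** Let $Q=\lceil2/\rho\rceil^5$. Choose $r=O(\log Q)$ so that an $r\times Q$ Gaussian matrix $\Pi$ preserves any fixed subspace of dimension at most 3 with probability at least $1-Q^{-3}$. Condition $\Pi$ on preserving all coordinate planes. This event has probability at least $1/2$.

Using independent standard Cauchy variables $\xi_{x,\omega}$, define for a multiset $M$ the vector $y^M\in\mathbb R^Q$ by
$$y^M_\omega=\frac1Q\sum_x\xi_{x,\omega}m_M(x).$$
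Its coordinates are independent Cauchy variables of scale $|M|/Q$. Let $Y$ be the $Q\times2$ matrix with columns $y^A,y^B$. A *unit* uses one matrix $\Pi$ and four independent copies $Y_1,\dots,Y_4$. It stores $Z_a=\Pi Y_a$, which is $4r$ numbers per multiset.

**Estimator.** For $v\in\mathbb R^2$ put $\phi(v)=\min(|v_1|,|v_2|)$. Let $\|\cdot\|$ be the Frobenius norm and $e_\omega$ a coordinate vector. Define the Lipschitz extension
$$G(Z)=\max\Big\{0,\ \sup_{\omega,v}\big(\phi(v)-2\|Z-\Pi e_\omega v^{\top}\|\big)\Big\}.$$
Suppose $\Pi$ preserves, for every $\omega$, the span of $e_\omega$ and the columns of a matrix $Y$. Then $2\|\Pi Y-\Pi e_\omega v^\top\|$ is at least the distance from $v$ to the row $Y(\omega)$. Since $\phi$ is 1-Lipschitz,
$$G(\Pi Y)\le\max_\omega\phi(Y(\omega)).\tag{5}$$
In particular, $G(\Pi e_\omega v^\top)=\phi(v)$. The function $G$ is 2-Lipschitz and satisfies $G(tZ)=|t|G(Z)$. The unit outputs
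$$D=G\Big(\sum_aZ_a\Big)-\sum_{a<a'}G(Z_a+Z_{a'})+2\sum_aG(Z_a).$$

**Lemma 3.7.** *With $F=|A\cap B|$, we have $\mathbb ED=\frac{8\ln2}{\pi}F$ and $\mathbb ED^2\lesssim(F+\rho\Sigma)\Sigma$.*

*Proof.* **Tails.** Fix $\Pi$, whose columns have norm at most 2. Some coordinate of $y^M$ exceeds $u$ in absolute value with probability at most $|M|/u$. The coordinates truncated at $u$ are independent and symmetric, with total second moment at most $u|M|$. Hence
$$\Pr[\|y^M\|>u]\lesssim|M|/u,\qquad\Pr[\|\Pi y^M\|>u]\lesssim|M|/u.\tag{6}$$
Let $\nu$ be the third largest of the four norms $\|Z_a\|$. Then $\Pr[\nu>u]\lesssim(\Sigma/u)^3$. As in Lemma 3.2, $|D|\le24\nu$.

**Mean.** Keep $\Pi$ fixed, write $Z=Z_1$, and let $u\to\infty$ with the instance fixed. With probability $1-O(u^{-4/3})$, at most one $|\xi_{x,\omega}|$ exceeds $u^{2/3}$. In that case $G(Z)$ is within $O(u^{2/3})$ of $\max_{x,\omega}|\xi_{x,\omega}|f_x/Q$. Therefore $u\Pr[G(Z)>u]\to2F/\pi$.

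Put $\Lambda(t)=\mathbb E\min(G(Z),t)=\int_0^t\Pr[G(Z)>u]\,du$. It follows that
$$\Lambda(t)-\Lambda(t/2)\to(2F/\pi)\ln2.$$
Let $D_t$ be $D$ with $G$ replaced by $\min(G,t)$. A sum of $s$ of the $Z_a$ is distributed as $sZ$, so
$$\mathbb ED_t=4\Lambda(t/4)-12\Lambda(t/2)+8\Lambda(t)\to\frac{8\ln2}{\pi}F.$$
Since $|D_t|\le24\nu$, dominated convergence gives the mean of $D$.

**Second moment.** Write $I=A\cap B$, $A'=A\setminus B$ and $B'=B\setminus A$. Consider any of the eleven sums $Y$ of the $Y_a$ that occur in $D$, and sum the vectors $y^M$ accordingly. Then
$$\phi(Y(\omega))\le|y^I_\omega|+\min(|y^{A'}_\omega|,|y^{B'}_\omega|).$$
The multisets $A'$ and $B'$ have disjoint supports. So the last two variables are independent, and each has scale at most $4\Sigma/Q$. Their minimum exceeds $\rho\Sigma$ for some $\omega$ with probability at most $16/(Q\rho^2)\le\rho^3$. Also, (5) fails with probability at most $2Q^{-2}$.

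Thus, outside an event $\mathcal E$ of probability $O(\rho^3)$, all eleven values of $G$ are at most $\sum_a\|y^I_a\|+\rho\Sigma$. Consequently
$$D^2\lesssim\sum_a\min(\|y^I_a\|,\nu)^2+\rho^2\Sigma^2+\nu^2\mathbb 1_{\mathcal E}.$$
The last term has expectation $\lesssim\int_0^\infty u\min(\rho^3,(\Sigma/u)^3)\,du\lesssim\rho\Sigma^2$.

For the first term, let $\nu_a\ge\nu$ be the second largest of the three norms $\|Z_{a'}\|$ with $a'\ne a$. It is independent of $y^I_a$. By (6), its tail is $O((\Sigma/u)^2)$, so $\mathbb E\nu_a\lesssim\Sigma$. Using (6) again,
$$\mathbb E\min(\|y^I_a\|,\nu_a)^2\lesssim\mathbb E\int_0^{\nu_a}u\cdot\frac Fu\,du\lesssim F\Sigma.\qquad∎$$

Average $\pi D/(8\ln2)$ over $O(\varepsilon^{-2}\rho^{-1})$ independent units. Chebyshev's inequality and (4) give an $(\varepsilon,\rho)$-estimate of $J$.

With probability $1-o(1)$, every entry of the linear map from multiplicities to counters has magnitude $n^{O(1)}$. Round these entries to multiples of $n^{-c}$ for a large constant $c$. The counters can then be maintained exactly in $O(\log n)$ bits each. Since $G$ is Lipschitz, rounding changes the estimate of $F$ by $o(\varepsilon\rho\Sigma)$. This proves the upper bound in Theorem 1.2(b).

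## 4 OPTIMALITY

We prove the lower bounds for an easier task. Only $A$ is sketched. At query time, a multiset $B$ and a number $T$ are given explicitly, and we need an $(\varepsilon,\rho)$-estimate of $|\mathrm{cap}_T(A\cap B)|$. Any closed sketch solves this task. By taking the median of a constant number of copies, we may assume that the failure probability is at most $1/200$.

### 4.1 Setup

Put $q=\lceil4/\rho\rceil\le5/\rho$ and $N=\lfloor10^{-6}\varepsilon^{-2}\rho^{-1}\rfloor$. Choose $\varepsilon_0$ small enough that $N\ge2q$.

A Hamming ball of radius $N/4$ in $[q]^N$ has at most $2^Nq^{N/4}\le q^{3N/4}$ words. So there is a code $\mathcal C\subseteq[q]^N$ with distance at least $N/4$ and $|\mathcal C|\ge q^{N/4}$. Let $\operatorname{agr}(\alpha,\tau)$ be the number of positions where two words agree, and put $\theta=50\varepsilon\rho N$.

**Lemma 4.1.** *For distinct $\alpha,\alpha'\in\mathcal C$ and uniform $\tau\in[q]^N$,*
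$$\Pr\big[|\operatorname{agr}(\alpha,\tau)-\operatorname{agr}(\alpha',\tau)|>2\theta\big]\ge1/16.$$

*Proof.* The difference $Z$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $\sigma^2\ge N/(2q)\ge1$, and $\mathbb EZ^4\le\sigma^2+3\sigma^4\le4\sigma^4$. The Paley–Zygmund inequality gives $\Pr[Z^2\ge\sigma^2/2]\ge1/16$. Finally, $\sigma^2/2\ge\rho N/20>\rho N/100\ge(2\theta)^2$. ∎

Let $L=\lfloor\frac1{10}\log_2n\rfloor$. For each *class* $(i,j)$ with $0\le i,j\le L$, reserve a separate copy of $[N]\times[q]\times[2^j]$ in the universe. For a word $\alpha$, let $M_{ij}(\alpha)$ contain each item $(t,\alpha_t,u)$, for $t\in[N]$ and $u\in[2^j]$, with multiplicity $4^i$.

Choose independent uniform codewords $\alpha^{ij}$ and insert
$$A=\bigoplus_{i,j}M_{ij}(\alpha^{ij}).$$
Since $Nq\le\sqrt n$, both the universe used and $|A|$ are at most $n$ for large $n$.

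### 4.2 The Lower Bound

*Proof of the lower bounds in Theorem 1.2.* Order the classes by decreasing $i+j$, breaking ties arbitrarily. We show that $\alpha^{ij}$ can be recovered with probability at least $2/3$ from the sketch, the randomness and the earlier codewords.

Delete the earlier classes from $A$. Set $T=4^i$ and $\mu=4^i2^j$. Every remaining class has $i'+j'\le i+j$, so
$$|\mathrm{cap}_T(A)|\le\sum_{i'}2N\,2^{i+j-i'}4^{\min(i,i')}=2N\mu\sum_{i'}2^{-|i-i'|}\le6N\mu.$$

For every $\tau\in[q]^N$, query $B=M_{ij}(\tau)$, and let $\operatorname{ans}(\tau)$ be the estimate divided by $\mu$. For this query,
$$F=\mu\operatorname{agr}(\alpha^{ij},\tau),\qquad W=|\mathrm{cap}_T(A\cup B)|\le7N\mu.$$
For uniform $\tau$, Markov's inequality gives $\operatorname{agr}(\alpha^{ij},\tau)\le50\rho N$ with probability at least $199/200$. Hence
$$\Pr\big[|\operatorname{ans}(\tau)-\operatorname{agr}(\alpha^{ij},\tau)|>\theta\big]\le1/100.$$

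Say that a codeword $\alpha$ *fits* if $|\operatorname{ans}(\tau)-\operatorname{agr}(\alpha,\tau)|\le\theta$ for more than a $31/32$ fraction of all $\tau$. By Lemma 4.1, at most one codeword fits. By Markov's inequality, $\alpha^{ij}$ fits with probability at least $0.68$. This gives the recovery procedure.

By Fano's inequality, the sketch carries at least $\frac23\log_2|\mathcal C|-1=\Omega(N\log q)$ bits of information about $\alpha^{ij}$, conditioned on the randomness and the earlier codewords. The chain rule sums these amounts over all $(L+1)^2$ classes. The sketch therefore has
$$\Omega(L^2N\log q)=\Omega(\varepsilon^{-2}\rho^{-1}\log(2/\rho)\log^2n)$$
bits, which proves (a).

For (b), use only the $L+1$ classes $(i,0)$. After the deletions, every multiplicity is at most $T$, so the cap has no effect. The decoder knows $\Sigma=|A|+|B|$, and $F=\Sigma J/(1+J)$. An $(\varepsilon,\rho)$-estimate of $J$ thus gives a $(2\varepsilon,\rho)$-estimate of $F$. The same argument, with $2\varepsilon$ in place of $\varepsilon$, gives $\Omega(LN\log q)$ bits. ∎

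## 5 CONCLUSION

Counter-wise multiset operations can be made exactly unbiased on all inputs. The resulting sketch is closed under the whole multiset algebra, and its space is optimal up to a constant factor. The same cancellation determines the optimal space for the Jaccard similarity of streaming multisets.

Our results assume fully random hashing, and we have not optimized constants or run experiments. Both lower bounds use deletions, and the second logarithm in Theorem 1.2(a) uses capping. For sum, union, intersection and difference alone, the optimal space lies between the two bounds of Theorem 1.2. Locating it within that factor of $\log n$ remains open.

## REFERENCES

[1] F. Dong, Y. He, Y. Liang, Z. Liu, Y. Wu, P. Chen, T. Yang. SimiSketch: Efficiently estimating similarity of streaming multisets. arXiv, 2024.

[2] A. Broder. On the resemblance and containment of documents. SEQUENCES, 1997.

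[3] A. Dasgupta, K. Lang, L. Rhodes, J. Thaler. A framework for estimating stream expression cardinalities. ICDT, 2016.

[4] S. Ganguly, M. Garofalakis, R. Rastogi. Processing set expressions over continuous update streams. SIGMOD, 2003.

[5] S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. ICDM, 2010.

[6] A. Tripp. fpsketch: GPU-friendly min-max Tanimoto similarity for count fingerprints. arXiv:2612.15163.

[7] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.

[8] G. Cormode, S. Muthukrishnan. Estimating dominance norms of multiple data streams. ESA, 2003.

[9] E. Cohen, O. Geri. Sampling sketches for concave sublinear functions of frequencies. NeurIPS, 2019.

[10] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.

[11] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA, 2010.

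[12] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[13] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

[14] S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

[15] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.

[16] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[17] R. Pagh, M. Stöckel, D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? PODS, 2014.

[18] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. ACM TODS, 2005.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[20] H. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 1975.

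[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
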